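# A Short Finite-Time Analysis of Over-the-Air Federated TD Learning

Claude

*Autonomous unpublished manuscript*

***Abstract*—Dal Fabbro, Mitra, Heath, Schenato and Pappas proved that federated temporal difference (TD) learning keeps its linear speedup when the data are Markovian and the updates are aggregated over a noisy fading channel. We give a short, self-contained proof of their theorem. We add to the mean-square error a correction that evaluates one mixing time's worth of upcoming samples at the current iterate. The correction telescopes, leaving a one-step recursion that holds from the first iteration. No estimate on lagged iterates, preliminary stability bound, or solution of a Poisson equation is needed. The resulting bound is also stronger: the mixing time multiplies neither the receiver noise nor the fading variance.**

***Index Terms*—Temporal difference learning, federated learning, over-the-air computation, Markovian sampling, Lyapunov functions.**

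## I. Introduction

Federated reinforcement learning lets $N$ agents pool their experience, in the hope that each will need $N$ times fewer samples. Over-the-air computation (OAC) makes this pooling cheap, since the wireless channel itself adds the agents' signals. The price is fading and receiver noise. Dal Fabbro et al. [1] showed that, for policy evaluation with linear function approximation, the $N$-fold gain survives both effects. They call the algorithm `OAC-FedTD`.

The main difficulty is that the current iterate $\theta_k$ is correlated with the current samples. The proof in [1] therefore goes back to $\theta_{k-\tau}$, where $\tau$ is a mixing time. It bounds the growth of the iterates over $\tau$ steps, deduces a bound on $\theta_k-\theta_{k-\tau}$, splits the Markovian error into four terms, and treats the first $2\tau$ iterations by another growth estimate. This suggests a question: *Can the same theorem be proved by comparing only consecutive iterates?* We show that it can.

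**Related work.** Three lines of work bear on our argument.

• *Conditioning on a lagged iterate.* This method was developed for TD learning by Bhandari, Russo and Singal [2] and by Srikant and Ying [3]; see [4] for a recent survey. Federated versions include [5], [6] and [1]. The simplest version we know for unprojected TD is Mitra's [7], which first proves by induction that the iterates are bounded in mean square. It retains the initial-phase estimate, the lag estimate and the four-term split. It is also a single-agent argument, and its uniform bound would have to be refined to produce a factor $1/N$.

• *Poisson equations and perturbed Lyapunov functions.* Adding a small correction to a Lyapunov function to cancel correlated noise is a classical idea; see Kushner and Yin [8]. Haque and Maguluri [9] obtain mean-square bounds from the Poisson equation, and Liu, Xie and Zhang [10] build its solution into the drift function. These analyses need bounds on that solution. The mixing time used in [1] does not provide such bounds (Section V-B).

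• *Looking ahead.* Duchi, Agarwal, Johansson and Jordan [11] analyze mirror descent on a compact set by pairing each iterate with a sample taken one mixing time later. Wang, Li and Giannakis [12] sum a Lyapunov function along future iterates, which requires multistep estimates of the trajectory.

Our function is a finite-window version of the perturbed Lyapunov function of [8], and it telescopes through the index shift of [11]. We claim neither idea as new.

**Contributions.** First, we show that these two ideas remove every multistep estimate on the iterates from the analysis of `OAC-FedTD`. Theorem 1 of [1] follows, under its original hypotheses, from one identity and elementary second-moment bounds. Second, the same calculation removes the mixing time from the channel noise terms.

**Notation.** We write $\|\cdot\|$ for the Euclidean norm and its operator norm, $\langle\cdot,\cdot\rangle$ for the inner product, and $\mathbf 1\{\cdot\}$ for an indicator.

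## II. System Model and `OAC-FedTD`

We use the model of [1].

**Policy evaluation.** A fixed policy induces a Markov chain on a finite set $\mathcal S$, with transition matrix $P$ and rewards satisfying $|R(s)|\le\bar r$. The discount factor is $\gamma\in(0,1)$. State $s$ has a feature vector $\phi_s\in\mathbb R^d$ with $\|\phi_s\|\le1$, and the matrix $\Phi$ with rows $\phi_s^\top$ has full column rank. The TD(0) direction for an observation $o=(s,R(s),s')$ is

$$g(\theta,o)=\big(R(s)+\gamma\langle\phi_{s'},\theta\rangle-\langle\phi_s,\theta\rangle\big)\phi_s .$$

The $N$ agents follow independent trajectories of the chain from arbitrary initial states. At time $k$, agent $i$ observes $o_{i,k}=(s_{i,k},R(s_{i,k}),s_{i,k+1})$.

**Over-the-air aggregation.** From a fixed $\theta_0$, the server iterates

$$\theta_{k+1}=\theta_k+\alpha v_k,\qquad v_k=\frac1N\sum_{i=1}^N h_{i,k}\,g(\theta_k,o_{i,k})+w_k. \tag{1}$$

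The gains $h_{i,k}$ have mean $m_h>0$ and variance $\sigma_h^2$. The receiver noise is $w_k\sim\mathcal N(0,\tilde\sigma_w^2I_d/N^2)$. All gains and noise vectors are mutually independent, and independent of the trajectories. By induction, every $\theta_k$ has a finite second moment.

## III. Main Result

**Assumption 1.** *The matrix $P$ is irreducible and aperiodic.*

Let $\pi$ be the stationary distribution, let $D=\operatorname{diag}(\pi)$, and let $\omega\in(0,1]$ be the smallest eigenvalue of $\Phi^\top D\Phi$. Put $\lambda=\omega(1-\gamma)$. Averaging $g$ over $s\sim\pi$ and $s'\sim P(\cdot|s)$ gives

$$\bar g(\theta)=\Phi^\top D(R+\gamma P\Phi\theta-\Phi\theta).$$

We recall the standard monotonicity argument [13], [2]. For $x\in\mathbb R^d$, the variables $Y=\langle\phi_s,x\rangle$ and $Y'=\langle\phi_{s'},x\rangle$ have the same law. By Cauchy–Schwarz,

$$\langle x,\bar g(\theta+x)-\bar g(\theta)\rangle=\mathbb E[\gamma YY'-Y^2]\le-(1-\gamma)\mathbb E[Y^2]\le-\lambda\|x\|^2. \tag{2}$$

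In particular, the affine map $\bar g$ has a unique zero $\theta^*$, which is the solution of the projected Bellman equation.

**Definition 1** ([1], with tolerance $\alpha^2$). *The mixing time $\tau$ is the least integer $t\ge1$ such that, for all $k\ge t$ and all $\theta$, $i$ and $o_{i,0}$,*

$$\big\|\mathbb E[g(\theta,o_{i,k})\mid o_{i,0}]-\bar g(\theta)\big\|\le\alpha^2(\|\theta\|+1).$$

Assumption 1 makes $\tau$ finite. As in [1], let

$$\delta_k=\|\theta_k-\theta^*\|,\qquad \sigma=\max\{1,\bar r,\|\theta^*\|,\delta_0\},\qquad p_h=\max\{1,m_h^2+\sigma_h^2\}.$$

In our bound, the product $\tau p_h$ is replaced by

$$q=\max\{1,\ \tau m_h^2+\sigma_h^2\}\le\tau p_h .$$

**Theorem 1.** *If $0<\alpha\le m_h\lambda/(80q)$, then for every $T\ge\tau$ the iterates (1) satisfy*

$$\mathbb E[\delta_T^2]\le2\sigma^2(1-\alpha m_h\lambda)^T+\frac{100\,q\alpha\sigma^2}{m_h\lambda N}+\frac{50\,q\alpha^3\sigma^2}{m_h\lambda}+\frac{3\alpha\tilde\sigma_w^2d}{m_h\lambda N^2}. \tag{3}$$

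**Discussion:** The first term of (3) decays geometrically. The second carries the linear speedup, the third is of higher order in $\alpha$, and the fourth is due to the receiver. Since $q\le\tau p_h$ and $\tau\ge1$, the theorem of Dal Fabbro et al. follows immediately.

**Corollary 1** ([1, Theorem 1]). *If $0<\alpha\le m_h\omega(1-\gamma)/(C_0\tau p_h)$ and $T\ge2\tau$, then*

$$
\begin{aligned}
\mathbb E[\delta_T^2]\le{}&(1-m_h\alpha\omega(1-\gamma))^TC_1+\frac{C_2p_h\alpha\tau\sigma^2}{m_h\omega(1-\gamma)N}\\
&+\frac{C_3p_h\tau\sigma^2\alpha^3}{m_h\omega(1-\gamma)}+\frac{C_4\alpha\tau\tilde\sigma_w^2d}{m_h\omega(1-\gamma)N^2},
\end{aligned}
$$

*with $C_1=6\sigma^2+2\tilde\sigma_w^2d/N^2$ and $(C_0,C_2,C_3,C_4)=(80,100,50,3)$.*

The constants obtained in [1] are $(878,1346,61,55)$. Theorem 1 also shows that the factor $\tau$ in the last term is unnecessary.

## IV. Outline of the Proof of the Main Result

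Write

$$x_k=\theta_k-\theta^*,\qquad U_k=\mathbb E[\delta_k^2],\qquad \rho=\alpha m_h\lambda,\qquad W=\tilde\sigma_w^2d/N^2 .$$

The samples at time $j$ define an affine map and a quadratic function:

$$G_j(x)=\frac1N\sum_{i=1}^Ng(\theta^*+x,o_{i,j})=b_j-A_jx,\qquad f_j(x)=\langle x,G_j(x)\rangle .$$

The bounds on features and rewards give

$$\|A_j\|\le2,\qquad \|g(\theta^*+x,o)\|\le3\sigma+2\|x\|. \tag{4}$$

Since $m_h\le q$, $\tau m_h^2\le q$ and $\lambda\le1$, the step-size condition, assumed from now on, gives

$$\alpha\le1,\qquad \rho\tau\le\alpha m_h\tau\le\tfrac1{80},\qquad 80\alpha^2q\le\rho. \tag{5}$$

### A. Key steps of the proof

Let $\mathcal H_k$ be the $\sigma$-field generated by $x_k$ and *all* observations, past and future. The channel variables of round $k$ are independent of $\mathcal H_k$, so

$$\mathbb E[v_k\mid\mathcal H_k]=m_hG_k(x_k). \tag{6}$$

Expanding $\|x_k+\alpha v_k\|^2$ therefore yields

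$$U_{k+1}=U_k+2\alpha m_h\,\mathbb E f_k(x_k)+\alpha^2\,\mathbb E\|v_k\|^2 .$$

We cannot apply (2) to $f_k(x_k)$, because $f_k$ and $x_k$ are correlated. We would prefer $f_{k+\tau}(x_k)$, whose samples have had time to mix. To make this exchange, define

$$\boxed{\,V_k=U_k+2\alpha m_h\sum_{j=k}^{k+\tau-1}\mathbb E f_j(x_k).\,}$$

When the window advances, $f_k$ leaves it and $f_{k+\tau}$ enters. The departing term cancels the troublesome one, and we obtain the exact identity

$$
\begin{aligned}
V_{k+1}-V_k={}&2\alpha m_h\,\mathbb E f_{k+\tau}(x_k)+\alpha^2\,\mathbb E\|v_k\|^2\\
&+2\alpha m_h\sum_{j=k+1}^{k+\tau}\mathbb E\big[f_j(x_{k+1})-f_j(x_k)\big].
\end{aligned}\tag{7}
$$

The first term supplies the contraction. Each difference in the sum is the change of a quadratic over a single step, so it carries another factor $\alpha$.

### B. Main Technical Lemmas

We measure the error terms against one quantity,

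$$S_k=U_k+\nu_k,\qquad\text{where}\quad \nu_k=\nu+\sigma^2\mathbf 1\{k<\tau\},\quad \nu=\sigma^2\Big(\frac1N+\frac{\alpha^2}2\Big).$$

The indicator accounts for the chains not starting in stationarity. The first lemma is the source of the speedup. As in [6] and [1], it rests on averaging the agents' independent directions at $\theta^*$.

**Lemma 1.** *For all $j\ge k\ge0$,*

$$\mathbb E\|G_j(x_k)\|^2\le13S_k,\qquad \mathbb E\|\nabla f_j(x_k)\|^2\le25S_k,\qquad \mathbb E\|v_k\|^2\le13qS_k+W.$$

The first bound and Cauchy–Schwarz give $|\mathbb E f_j(x_k)|\le4S_k$. Hence $V_k$ is close to the mean-square error:

$$|V_k-U_k|\le\eta S_k,\qquad \eta:=8\alpha m_h\tau\le\min\Big\{\frac1{10},\ \frac{8\alpha^2q}{\rho}\Big\}. \tag{8}$$

The second lemma bounds the right side of (7).

**Lemma 2.** *For all $k\ge0$,*

$$V_{k+1}\le V_k-2\rho U_k+70\alpha^2qS_k+2\alpha^2W.$$

Together with (8), this gives a scalar linear recursion for $V_k$, and Theorem 1 follows by summing a geometric series. The Appendix contains the proofs of both lemmas and this last step.

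## V. Two Examples

These examples are not used in the proof. In both, the chain has two states and switches state with probability $\beta\in(0,1)$. We take $d=1$ and $\phi_s=1/2$, so that $g(\theta,o)=R(s)/2-\lambda\theta$.

### A. The receiver term is sharp

Let $R=0$, $h_{i,k}=m_h$ and $\theta_0=0$. Then $x_{k+1}=(1-\rho)x_k+\alpha w_k$, so

$$\lim_{T\to\infty}U_T=\frac{\alpha^2W}{\rho(2-\rho)}\ge\frac{\alpha W}{2m_h\lambda}.$$

The first three terms of (3) do not depend on $W$. Letting $W$ grow shows that the constant $3$ in the fourth cannot be replaced by anything smaller than $1/2$.

### B. The window must be finite

Let the two rewards be $\pm\alpha^2$. Then $|g(\theta,o)-\bar g(\theta)|=\alpha^2/2$, so $\tau=1$ for every $\beta$. However, the solution of the Poisson equation is

$$\sum_{k\ge0}\mathbb E\big[g(\theta,o_{i,k})-\bar g(\theta)\mid s_{i,0}\big]=\pm\frac{\alpha^2}2\sum_{k\ge0}(1-2\beta)^k=\pm\frac{\alpha^2}{4\beta}.$$

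It diverges as $\beta\to0$, while every parameter in Corollary 1 stays fixed. The usual infinite-horizon correction therefore cannot be bounded in terms of those parameters.

## VI. Conclusion and Future Work

A window of $\tau$ upcoming samples, evaluated at the current iterate, reduces the analysis of `OAC-FedTD` to a one-step recursion. This recovers the theorem of [1] in full and separates the channel noise from the mixing time. The separation uses two features of the model: $f_j$ is quadratic, and the channel is independent across rounds. It would be interesting to know how much of it persists for Q-learning or for temporally correlated fading.

## Appendix

### Proof of Lemma 1

By (4), $b_j$ is an average of $N$ independent vectors of norm at most $3\sigma$. Hence

$$\mathbb E\|b_j\|^2\le\|\mathbb E b_j\|^2+9\sigma^2/N .$$

We always have $\|\mathbb Eb_j\|\le3\sigma$. For $j\ge\tau$, Definition 1 and $\bar g(\theta^*)=0$ improve this to $\|\mathbb Eb_j\|\le2\alpha^2\sigma$. Since $\alpha\le1$, in both cases $\mathbb E\|b_j\|^2\le9\nu_j\le9\nu_k$.

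For any $c\ge0$, Cauchy–Schwarz in $\mathbb R^2$ now gives

$$\mathbb E\big(\|b_j\|+c\,\delta_k\big)^2\le(9+c^2)\,\mathbb E\big[\|b_j\|^2/9+\delta_k^2\big]\le(9+c^2)S_k .$$

As $G_j(x)=b_j-A_jx$ and $\nabla f_j(x)=b_j-(A_j+A_j^\top)x$, the choices $c=2$ and $c=4$ prove the first two claims.

For the third, condition on $\mathcal H_k$ and use the independence of the channel variables:

$$\mathbb E\|v_k\|^2=m_h^2\,\mathbb E\|G_k(x_k)\|^2+\frac{\sigma_h^2}{N^2}\sum_{i=1}^N\mathbb E\|g(\theta_k,o_{i,k})\|^2+W.$$

By (4), the middle term is at most $13\sigma_h^2(\sigma^2+U_k)/N\le13\sigma_h^2S_k$. The claim follows from $m_h^2+\sigma_h^2\le q$. ∎

### Proof of Lemma 2

Let $\mathcal F_k$ be generated by the observations up to time $k$ and the channel variables before time $k$. Then $\theta_k$ is $\mathcal F_k$-measurable. Given $\mathcal F_k$, agent $i$'s observations evolve as the Markov chain started from $o_{i,k}$. Definition 1, averaged over the agents, thus gives

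$$\big\|\mathbb E[G_{k+\tau}(x_k)\mid\mathcal F_k]-\bar g(\theta_k)\big\|\le\alpha^2(\delta_k+2\sigma).$$

Using (2), then $\alpha\le1$ and $2\alpha\sigma\delta_k\le\delta_k^2+\alpha^2\sigma^2$, we get

$$\mathbb Ef_{k+\tau}(x_k)\le-\lambda U_k+\alpha^2\,\mathbb E[\delta_k^2+2\sigma\delta_k]\le-\lambda U_k+2\alpha S_k. \tag{9}$$

Next let $j>k$. Since $f_j$ is quadratic,

$$f_j(x_{k+1})-f_j(x_k)=\alpha\langle\nabla f_j(x_k),v_k\rangle-\alpha^2\langle v_k,A_jv_k\rangle .$$

The vector $\nabla f_j(x_k)$ is $\mathcal H_k$-measurable. By (6), we may replace $v_k$ by $m_hG_k(x_k)$ in the expectation of the first term. Cauchy–Schwarz, Lemma 1 and $\sqrt{25\cdot13}\le20$ then give

$$\mathbb E[f_j(x_{k+1})-f_j(x_k)]\le20\alpha m_hS_k+2\alpha^2\,\mathbb E\|v_k\|^2. \tag{10}$$

Substituting (9) and (10) into (7),

$$
\begin{aligned}
V_{k+1}-V_k&\le-2\rho U_k+\alpha^2(4m_h+40\tau m_h^2)S_k+(1+4\alpha m_h\tau)\,\alpha^2\,\mathbb E\|v_k\|^2\\
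&\le-2\rho U_k+44\alpha^2qS_k+2\alpha^2(13qS_k+W),
\end{aligned}
$$

where the last line uses $m_h\le q$, $\tau m_h^2\le q$, (5) and Lemma 1. ∎

### Conclusion of the proof of Theorem 1

By (8), $\rho U_k\ge\rho V_k-8\alpha^2qS_k$. Apply this to one of the two copies of $\rho U_k$ in Lemma 2, and then use $80\alpha^2q\le\rho$:

$$
\begin{aligned}
V_{k+1}&\le(1-\rho)V_k-\rho U_k+80\alpha^2q(U_k+\nu_k)+2\alpha^2W\\
&\le(1-\rho)V_k+80\alpha^2q\nu+2\alpha^2W+\rho\sigma^2\mathbf 1\{k<\tau\}.
\end{aligned}
$$

Iterate from $0$ to $T\ge\tau$. By Bernoulli's inequality and $\rho\tau\le1/80$, the indicator terms contribute at most

$$\rho\tau\sigma^2(1-\rho)^{T-\tau}\le\frac{\rho\tau}{1-\rho\tau}\,\sigma^2(1-\rho)^T\le\frac{\sigma^2}{79}(1-\rho)^T.$$

Also, $U_0\le\sigma^2$ and $S_0\le4\sigma^2$, so (8) gives $V_0\le1.4\sigma^2$. Therefore

$$V_T\le1.5\,\sigma^2(1-\rho)^T+\frac{80\alpha^2q\nu+2\alpha^2W}{\rho}.$$

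Finally, $\nu_T=\nu$, so (8) yields $\frac9{10}U_T\le V_T+8\alpha^2q\nu/\rho$. It follows that

$$U_T\le2\sigma^2(1-\rho)^T+\frac{100\alpha^2q\nu+3\alpha^2W}{\rho}.$$

Substituting the values of $\rho$, $\nu$ and $W$ gives (3). ∎
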